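# The Uncomputability of the k-means Method on Densities

Claude

*Autonomous unpublished manuscript*

## Abstract

On a finite point set the k-means method always terminates, and predicting its outcome is PSPACE-complete. Lloyd's original method takes a probability density as its input instead. We show that its outcome is then uncomputable. For every constant $\alpha>1$ we construct a piecewise-constant density in $\mathbb R^3$, with a finite rational description and non-convex support, on which the method with 11 centers simulates a universal counter machine. The simulation uses exact arithmetic and specially chosen rational initial centers. No algorithm can estimate the limiting cost on this density within a factor of $\alpha$, given the initial centers. The same holds for the uniform distribution on a finite union of rational polytopes in $\mathbb R^4$.

**Keywords and phrases** k-means, Lloyd's algorithm, quantization, undecidability

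## 1 Introduction

The k-means method [8] maintains $k$ centers in $\mathbb R^d$. An iteration assigns the data to their nearest centers and moves each center to the centroid of its share. In clustering, the data form a finite set. In quantization, where the method originated, they are described by a density $\mu$, and the cost of a configuration $\mathcal C$ of centers is
$$\operatorname{cost}(\mathcal C)=\int \min_{c\in\mathcal C}|X-c|^2\,\mu(X)\,dX .$$
The cost never increases, so every run has a *limiting cost*.

Three known results set the stage.

1. On $n$ points the method stops within $n^{O(kd)}$ iterations [6]. Superpolynomial runs exist [2], and exponential ones exist even in the plane [13], although the smoothed running time is polynomial [1].
2. Roughgarden and Wang [12] proved that predicting the final centers on a finite set is PSPACE-complete. Their reduction uses a growing number of centers and dimensions.
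3. On a density with compact convex support, cluster masses stay bounded away from zero under mild hypotheses [5]. If the density is also globally subanalytic and the initial centers are distinct points of the support, then the centers converge [11].

The second result views the method as a computer whose memory is a partition of the data. On a density, a partition can hold unboundedly many bits, even when $k$ and $d$ are fixed. We ask whether the method can use that memory. What can it compute when it is run on a density?

To keep the difficulty out of the input, we consider only *polyhedral densities*. These are finite sums, with positive rational coefficients, of indicator functions of rational convex polytopes. (Normalizing the total mass has no effect on the method.) From rational initial centers, every iterate is then rational and can be computed exactly.

Piecewise-affine maps have long been known to simulate Turing machines [9, 7]. Uncomputability is also known for block coordinate descent on general computable objectives [4]. Here, however, we may choose neither the map nor the objective, but only finitely many polytopes. Moreover, the cost is a Lyapunov function, so the method cannot return to an earlier state.

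Our contribution is a proof that the method is nevertheless a universal computer, with constant $k$ and $d$. By the first result above, its outcome on finite inputs with these parameters is computable in polynomial time. We know of no earlier undecidability result for the method on such densities.

▶ **Theorem 1.** *There is an r.e.-complete set $H\subseteq\mathbb N$ with the following property. For every $\alpha>1$ there are a polyhedral density on $\mathbb R^3$, a rational configuration $\mathcal C^*$ of 11 centers, and a computable map from $n\in\mathbb N$ to rational configurations $\mathcal C_n$ of 11 centers, such that the exact k-means method started at $\mathcal C_n$ behaves as follows.*

- *If $n\notin H$, no cluster is ever empty, the centers converge to $\mathcal C^*$, and the limiting cost is $\operatorname{cost}(\mathcal C^*)$.*
- *If $n\in H$, the cost falls below $\operatorname{cost}(\mathcal C^*)/\alpha$ after finitely many iterations.*

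*The same holds for the uniform distribution on some finite union of rational polytopes in $\mathbb R^4$.*

▶ **Corollary 2.** *Fix $\alpha>1$ and either of these distributions. Given 11 rational initial centers:*

1. *deciding whether the cost ever falls below a given rational threshold is r.e.-complete;*
2. *no algorithm can always output a number between the limiting cost and $\alpha$ times the limiting cost;*
3. *no algorithm can always name an iteration whose cost is at most $\alpha$ times the limiting cost.*

Indeed, an algorithm as in (2) would decide $H$. Since the iterates and their costs are computable, (3) reduces to (2), and the problem in (1) is r.e. In particular, no computable stopping rule that always stops can guarantee that the remaining improvement is at most a factor of $\alpha$.

These are worst-case statements. Our densities have non-convex support, and the proof relies on an exact mirror symmetry of the density and the initial centers.

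## 2 Preliminaries

A center whose cell has mass zero stays where it is, and ties are broken by index. The proof of Theorem 1 does not depend on these conventions.

We reduce from halting for reversible two-counter machines. Such a machine has finitely many states, joined by instructions. An instruction increments a counter, decrements a counter, does nothing, or tests one counter for "$=0$" or for "$>0$". The machine is *deterministic* if any two instructions leaving the same state are the two opposite tests of one counter. It is *reversible* if the same holds for any two instructions entering the same state. It halts when no instruction applies.

Morita showed that deterministic reversible two-counter machines simulate all counter machines. We use the following consequence.

▶ **Lemma 3** ([10]). *There is a deterministic reversible two-counter machine for which the set $H$ of all $n$ such that it halts from counter values $(n,0)$ is r.e.-complete.*

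Fix this machine. We precede each decrement by a test for "$>0$", using a fresh intermediate state. Whenever a test leaves a state and the opposite test does not, we add the opposite test and send it to a fresh state. These changes preserve determinism, reversibility and $H$. The machine now halts exactly when it reaches a *halting state*, meaning one that no instruction leaves.

## 3 Reduction Sketch

**Reminder of Theorem 1.** *On a fixed polyhedral density in $\mathbb R^3$, the limiting cost of the exact k-means method with 11 suitably initialized centers reveals whether the machine halts.*

### Running Forever

An infinite computation must spend a finite amount of cost. We therefore run it at a geometrically shrinking scale, an idea also used for piecewise-affine systems by Blondel et al. [3].

Two *clock centers* converge to their rest positions at a rate $\lambda$. When their displacement is $\varepsilon$, they hold six *wall centers* at displacements of order $\varepsilon^2$ or $\varepsilon^3$. The walls leave only two tiny windows of data to the two *light centers*. The windows are mirror images of each other, so the light centers stay on the mirror plane between them. Balancing a center by mirrored data is borrowed from [2, 12].

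### Encoding the Machine

Within the mirror plane, the bisector of the light centers is a line. Its rescaled intercept and slope hold the entire state of the machine. The windows are much flatter than they are wide, and this makes one iteration act on these two numbers by an explicit map $F$, up to an error $O(\varepsilon)$.

The shrinking also gives $F$ a useful form. The centers are computed from one window but then partition a much smaller one. As a result, the linear part of $F$ can be a quarter turn, and we can choose the density so that $F$ is affine on each of finitely many regions and performs the machine's instructions there. The errors decay faster than the machine can amplify them.

### Reporting the Answer

An *alarm center* is responsible for two very heavy, well-separated pieces of data. One piece touches the boundary of its cell. If the machine halts, a light center captures a sliver of that piece. The sliver outweighs the light cluster, so the light center jumps to it and takes the whole piece. The cost then collapses.

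## 4 Formal Reduction Proof

We first define $F$ and program it. We then build a density that realizes it. Appendix A tabulates the moments and distances that we use.

### The Ideal Map

Let $\lambda>0$ be a small rational. A *state* is a pair $\xi=(h,\omega)$, which we identify with the affine function $\xi(s)=h+\lambda\omega s$ on $[-3,5]$. Let $\pi(s)=1/6$ on $(-3,0)$ and $\pi(s)=1/10$ on $(0,5)$.

Call $f:[0,\infty)\to\mathbb R$ *admissible* if:

- $f'$ is continuous, nonincreasing, piecewise linear with finitely many rational pieces, and eventually zero;
- $f(0)$ is rational and $f(0)+f(\infty)>0$.

Given admissible $f_L$ and $f_R$, write $f(s,u)=f_L(u)$ for $s<0$ and $f(s,u)=f_R(u)$ for $s>0$. For states that are nonnegative on $[-3,5]$, define
$$F(\xi)=\Big(-\frac1\lambda\int (s-\tfrac12)\,f(s,\xi(s))\,\pi(s)\,ds,\ \ \int(4s-1)\,f(s,\xi(s))\,\pi(s)\,ds\Big),$$
$$M(\xi)=\int s\,\big(f(s,\infty)-f(s,\xi(s))\big)\,\pi(s)\,ds .$$
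The number $M(\xi)$ will control the alarm.

▶ **Lemma 4.** *For every sufficiently small rational $\lambda>0$ and every $B>0$, there are admissible $f_L,f_R$, a bounded set $\Xi$ of nonnegative states, a constant $\gamma>0$, and a computable sequence of rational states $\xi^n$ with the following property. Each $n$ has a time $\tau(n)$, finite if and only if $n\in H$. If $t\le\tau(n)$ and the states $\xi_0=\xi^n,\xi_1,\dots,\xi_t$ satisfy*
$$|\xi_{j+1}-F(\xi_j)|\le\gamma\,2^{-n}8^{-j}\qquad(j<t),$$
*then $\xi_t\in\Xi$. Moreover, $M(\xi_t)\ge B$ if $t<\tau(n)$, and $M(\xi_t)\le-B$ if $t=\tau(n)$.*

### Encoding the Machine

This subsection proves Lemma 4.

**The program graph.** We turn the machine into a directed graph. Each node has a *phase* modulo 4, and each edge raises the phase by one. A walk carries a register vector $r\in(0,1]^2$, in which counters $(n_1,n_2)$ are stored as $(2^{-n_1},2^{-n_2})$. Each edge multiplies $r$ by a diagonal matrix, which is the identity unless stated otherwise.

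- Each machine state gets a path with phases $1,2,3,0$, from its *entry* to its *exit*. If the instructions leaving the state test a counter, the last edge divides the other register by 4. If the instructions entering it test a counter, the first edge multiplies the other register by 4.
- Each instruction gets a path of five edges, from the exit of its source to the entry of its target. For an increment or decrement, the second edge halves or doubles the relevant register. For a test, the first and last edges carry a *guard*. The guard is *high*, $r_1+r_2\ge1$, for "$=0$". It is *low*, $r_1+r_2\le 3/4$, for "$>0$".

Start at the phase-2 node of the initial state with $r=(2^{-n},1)$. The unique walk that obeys the guards follows the machine. It stops only at a *halting node*, that is, the exit of a halting state. Let $\tau(n)$ be its length.

Edges leaving even phases do not change $r$. Every other edge changes at most one register, by a factor in $[1/4,4]$.

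Partition the edges into *groups*. Two edges with a common tail or a common head form a *pair*, and every other edge is a group by itself. By determinism and reversibility, the pairs are disjoint, and each consists of one low and one high edge leaving phase 0.

**Linear parts.** Suppose $f_L,f_R$ are replaced by affine functions $\ell_L,\ell_R$ with slopes $a,b$. By Table 1, $F$ becomes
$$(h,\omega)\mapsto\Big(\frac{\ell_L(h)-\ell_R(h)}\lambda-\frac{45a+85b}{24}\,\omega,\ \ \frac{9\ell_R(h)-7\ell_L(h)}2+\lambda\,\frac{81a+185b}{12}\,\omega\Big).\tag{1}$$
Its linear part is
$$N(a,b)=\begin{pmatrix}(a-b)/\lambda&-(45a+85b)/24\\ (9b-7a)/2&\lambda(81a+185b)/12\end{pmatrix}.$$
For $g_1=(-3\lambda,1)$ and $g_2=(5\lambda/3,1)$, direct multiplication gives
$$N(a,b)g_1=(9a+b)\big(-\tfrac{13}{24},\tfrac{23}{12}\lambda\big),\qquad N(a,b)g_2=(a+25b)\big(-\tfrac5{24},\tfrac{11}{12}\lambda\big).\tag{2}$$
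Let $a_0=1-185\lambda^2/12$, $b_0=1+81\lambda^2/12$, $J=N(a_0,b_0)$ and $\Delta=\det J$. The trace of $J$ is zero, so $J^2=-\Delta I$. Put $G_i=-Jg_i/\Delta$, so that
$$Jg_i=-\Delta G_i,\qquad JG_i=g_i.$$
As $\lambda\to0$ we have $\Delta\to65/12$, $g_i\to(0,1)$ and $G_i\to(1,0)$.

Give each node $v$ the basis $(E_{v,1},E_{v,2})$ equal to $(G_1,G_2)$, $(g_1,g_2)$, $(-G_1,-G_2)$ or $(-g_1,-g_2)$, according as its phase is $0,1,2$ or $3$. Below we choose a rational scale $\kappa_v>0$ and a rational base point $(h_v,\omega_v)$, both independent of $\lambda$. The encoding is
$$\operatorname{enc}(v,r)=(h_v,\omega_v)+\kappa_v\,(r_1E_{v,1}+r_2E_{v,2}).$$

Consider an edge $e$ from $v$ to $v'$ with matrix $D=\operatorname{diag}(d_1,d_2)$, and let $\rho=\kappa_{v'}/\kappa_v$. If $v$ has even phase, give $e$ the slopes $(a,b)=\rho\,(a_0,b_0)$. Otherwise, define its slopes by
$$9a+b=\rho d_1(9a_0+b_0)/\Delta,\qquad a+25b=\rho d_2(a_0+25b_0)/\Delta .$$
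In both cases (2) gives $N(a,b)\,\kappa_vE_{v,i}=d_i\,\kappa_{v'}E_{v',i}$.

As $\lambda\to0$, the slopes tend to $(\rho,\rho)$ in the even case. In the odd case they tend to
$$\frac{12\rho}{65\cdot224}\,(250d_1-26d_2,\ 234d_2-10d_1),$$
and both entries are positive because $d_1/d_2\in[1/4,4]$.

Let $\ell_{e,L},\ell_{e,R}$ be the unique lines with these slopes for which (1) maps $(h_v,\omega_v)$ to $(h_{v'},\omega_{v'})$. With these lines, (1) acts by
$$\operatorname{enc}(v,r)\mapsto\operatorname{enc}(v',Dr)\qquad\text{for all }r\in\mathbb R^2.\tag{3}$$
Solving (1) for $\ell_{e,L}(h_v)$ and $\ell_{e,R}(h_v)$ shows that both tend to $\omega_{v'}$ as $\lambda\to0$. So the two lines converge to *limit lines* through $(h_v,\omega_{v'})$.

We will take $f_L$ and $f_R$ to be the lower envelopes of these lines. We must therefore make each line lowest where it is needed.

**Scales.** In each pair, put the two endpoints that are not shared into one class. Every other node is a class by itself. Number the classes, and give the nodes of class $j$ the scale $K^{2^j}$ for a large integer $K$. Then, in each pair, double the scale of the low edge's unshared head, or halve the scale of its unshared tail. Within a pair, the low edge now has twice the limit slope of the high edge.

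Each group leads from a class $j$ to a different class $j'$, and no other group joins the same ordered pair of classes. The limit slopes of the group are within a constant factor of $K^{2^{j'}-2^j}$, and these exponents are distinct.

For large $K$ we can therefore list the groups as $\Gamma_1,\Gamma_2,\dots$ and find rationals $\beta_j$ such that all limit slopes of $\Gamma_j$ exceed $\beta_j$, and all those of $\Gamma_{j+1}$ are less than $\beta_j$.

**Base points.** For a large integer $R$, define pivots by
$$(P_1,Q_1)=(R,0),\qquad (P_{j+1},Q_{j+1})=(P_j,Q_j)+R\,(1,\beta_j).$$
For an edge $v\to v'$ of $\Gamma_j$, set
$$(h_v,\omega_{v'})=\begin{cases}(P_j,Q_j)&\text{if }\Gamma_j\text{ is a single edge},\\ (P_j-\tfrac78\kappa_v,\ Q_j-\tfrac78\kappa_{v'})&\text{if }\Gamma_j\text{ is a pair.}\end{cases}$$
This is consistent, since all edges leaving a node lie in one group, as do all edges entering it. Set $h_v=2$ at halting nodes, and $\omega_v=0$ at nodes with no incoming edge. All limit lines of $\Gamma_j$ pass through $(P_j,Q_j)$.

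Let $e$ leave $v$, and let $r\in[0,1]^2$ satisfy the guard of $e$, if it has one. As $\lambda\to0$, the function $\operatorname{enc}(v,r)$ converges on $[-3,5]$ to a constant, uniformly in $r$. The constant is $h_v+\kappa_v(r_1+r_2)$ in phase 0, $h_v-\kappa_v(r_1+r_2)$ in phase 2, and $h_v$ in odd phases. Let $I_e$ be the compact interval of these constants.

We claim that on $I_e$ the limit of $\ell_{e,L}$ lies strictly below the limit of $\ell_{e',L}$ for all $e'\ne e$, and likewise with $R$ in place of $L$. Let $e\in\Gamma_j$.

- Suppose $e'$ is the partner of $e$. The low edge has the steeper line, and its interval lies strictly left of $P_j$, since $3/4<7/8$. The high edge's interval lies strictly right of $P_j$. The claim follows.
- Suppose $e'$ lies in another group. By the choice of the $\beta$'s, its limit lines exceed $Q_j$ at $P_j$ by at least a positive constant times $R$. The interval $I_e$ is within $2\max_v\kappa_v$ of $P_j$, so the claim holds for large $R$.

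Let $U=3+2\max_v\kappa_v$, and take $R$ so large that every $I_e$ also lies right of $U+3$.

**The functions.** Fix $\lambda$ small, and start with $f_L=\min_e\ell_{e,L}$ and $f_R=\min_e\ell_{e,R}$. These are increasing and concave.

Call $(v,r)$ *legal* if $r\in[0,1]^2$ and either $v$ is halting or $r$ may traverse an edge $e$ leaving $v$. Let $\Xi$ consist of all $\operatorname{enc}(v,\tilde r)$ with $(v,r)$ legal and $\|\tilde r-r\|_\infty\le\gamma_0$. By the strict inequalities above, for small $\lambda$ and $\gamma_0$ the following hold.

- A non-halting state of $\Xi$ takes its values in a compact interval to the right of $U+2$, on a neighborhood of which $f_L=\ell_{e,L}$ and $f_R=\ell_{e,R}$. So $F$ acts on it by (3).
- A halting state of $\Xi$ takes its values in $[1,U]$.

We now modify the functions without changing them on the non-halting intervals. Write $S(\xi)=\int s\,f(s,\xi(s))\,\pi(s)\,ds$, and let $B_0$ be a rational bound for $|S|$ on the non-halting states. Increasing $B$ if necessary, assume that it is rational.

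First, replace $f_L$ by its minimum with a very steep line through $(U+1,f_L(U+1))$. This makes $f_L$ as negative as we like on $[1,U]$. We can thus ensure $S\ge B_0+2B+1$ on the halting states.

Second, cap $f_L$ and $f_R$ at large rational values $T_L$ and $T_R$ with $(5T_R-3T_L)/4=B_0+B$. Large caps affect no state of $\Xi$, and they give $f(0)+f(\infty)>0$.

Third, replace each jump of the derivatives by a linear ramp on a tiny rational interval centered at the jump. This changes the functions only on those intervals, and by arbitrarily little.

The functions are now admissible, and $M=B_0+B-S$. Hence $M\ge B$ on non-halting states and $M\le-B$ on halting states.

**Errors.** Let $(v_j,r^{(j)})$ be the walk for input $n$, with edge matrices $D_j$, and put $\xi^n=\operatorname{enc}(v_0,r^{(0)})$. Write $\xi_j=\operatorname{enc}(v_j,\tilde r^{(j)})$. As long as $\|\tilde r^{(j)}-r^{(j)}\|_\infty\le\gamma_0$, equation (3) gives
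$$\|\tilde r^{(j+1)}-D_j\tilde r^{(j)}\|_\infty\le C\gamma\,2^{-n}8^{-j}$$
for a constant $C$. Both coordinates of $r^{(j+1)}$ are at least $2^{-n}4^{-j-1}$. So each ratio $\tilde r_i/r_i$ changes by at most $4C\gamma2^{-j}$ in step $j$, and stays within $8C\gamma$ of 1. Taking $\gamma\le\gamma_0/(8C)$ closes the induction and proves Lemma 4. ◀

### Placing the Centers

We now build the density for a given small $\lambda$ and admissible $f_L,f_R$. Use coordinates $(x,y,z)$. The density and all configurations are symmetric in the *mirror* $z=0$, and an iteration preserves this symmetry. Every piece that we place above the mirror has an image below it.

Let $p=(-\frac12,\frac12,0)$. The rest configuration $\mathcal C^*$ consists of:

- two light centers $c_+,c_-$, both at the origin;
- three walls $w_L=(-1,0,1)$, $w_R=(1,0,1)$, $w_T=(0,0,2)$, and their three images;
- two clock centers $m_1=(0,-4,0)$ and $m_2=(0,-6,0)$;
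- the alarm center $2p$.

The light centers and the upper walls are all at distance 1 from the *apex* $o=(0,0,1)$. Let $e_j=w_j-o$ for $j\in\{L,R,T\}$. The density is the sum of the following pieces. Table 2 shows which centers can compete for each piece.

### Clock Gadget

Place an axis-parallel cube of side $2\lambda$ at $(0,-5,0)$, with density $1/(4\lambda)$. Its mass per unit of $y$ is $\lambda$.

### Wall Gadgets

Let
$$q_L=(-2,-\tfrac52,1),\qquad q_R=(2,-\tfrac52,1),\qquad q_T=(0,-3,3).$$
The affine function $\varphi_j(X)=|X-w_j|^2-|X-m_1|^2$ vanishes at $q_j$, and $e_j\cdot(q_j-w_j)=1$.

At each $q_j$ we place a small rational *tip*, whose shape is independent of $\lambda$. For $j=T$, the tip is a tetrahedron with vertex $q_T$. For $j=L,R$, it is a triangular prism with one lateral edge centered at $q_j$ and contained in the line $\{\varphi_j=0,\ y=-5/2\}$. At all remaining vertices, $\varphi_j>0$.

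Put $(\theta_L,\theta_R,\theta_T)=(3,5,2)$ and $(k_L,k_R,k_T)=(2,2,3)$. For small $t$, the part of the tip where $\varphi_j<t$ has volume equal to a rational multiple of $t^{k_j}$. Choose its rational density so that, for small $\varepsilon$,
$$\text{the part where }\varphi_j<2\varepsilon\,(y(q_j)+4)\text{ has mass }\theta_j(\lambda\varepsilon)^{k_j}.\tag{4}$$

### Register Gadget

Near the apex, write $X=o+V$ with $V=(x,y,\nu)$. The register gadget is confined to the region $0<\nu<|x|/2$, $|x|<x_0$. It is the sum of two parts.

The *anchors* have density $27/(40\lambda^2)$ where $x>0$ and $x/20<|y|<x/10$. They have density $37/(24\lambda^2)$ where $x<0$ and $|x|/12<|y|<|x|/6$.

Consider the planar pattern of the anchors in $-3<x<5$, $y>0$. It consists of two triangles, with masses $27/(64\lambda^2)$ and $37/(64\lambda^2)$ and centroids $(\frac{10}3,\frac14)$ and $(-2,\frac14)$. It therefore has
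$$\text{mass }\lambda^{-2}\text{ and centroid }(\tfrac14,\tfrac14).\tag{5}$$

The *fans* realize $f_L$ and $f_R$. For an admissible $f$, define
$$\psi(u)=\begin{cases}f'(u)-uf''(u)&u>0,\\ 2\,(f(0)+f(\infty))&-1<u<0,\\ 0&u<-1.\end{cases}$$
This is a nonnegative rational step function with bounded support. The fans have density $\psi_L(y/\nu)/6$ for $x<0$, and $\psi_R(y/\nu)/10$ for $x>0$.

For $u>0$ we have $\psi(u)/u^2=(-f'(u)/u)'$. Hence $\int_0^1\psi(y/\nu)\,d\nu=f'(y)$ for $y>0$. It follows that, for $u\ge0$,
$$\int_0^1\!\!\int_{y<u}\psi(y/\nu)\,dy\,d\nu=f(\infty)+f(u),\qquad \int_0^1\!\!\int_{y>u}\psi(y/\nu)\,dy\,d\nu=f(\infty)-f(u).\tag{6}$$

Choose the rational $x_0$ so small that the whole gadget has mass at most $\lambda$ and lies within distance $\lambda$ of $o$. At rest, it belongs to $w_L$ and $w_R$.

### Output Gadget

Choose a rational $\eta\le1/10$ with $1/(2\eta^2)>520\,\alpha$. The *near prism* is
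$$\{\,p+(-t_1,t_2,z):\ t_1,t_2\ge0,\ t_1+t_2\le\eta,\ |z|\le\eta\,\}.$$
The *far prism* is its reflection through the point $2p$. Each has constant density and mass $\eta^{-2}$.

A point of the near prism is closer to a center $c=(c_x,c_y,0)$ than to $2p$ exactly when
$$2(t_1+t_2)<2\,p\cdot c-|c|^2+2(t_2c_y-t_1c_x).\tag{7}$$
This never happens if $|c|<1$ and $p\cdot c\le0$.

Finally, we add ballast. Each of the eight wall and clock centers so far has mass $O(\lambda)$ in its rest cell. For each, add a cube of side $\lambda$ whose mass and position make the total mass 1 and the centroid equal to the rest position. The cube lies within $O(\lambda)$ of that position, so it is interior to the cell when $\lambda$ is small. This completes the polyhedral density $\mu$.

### Running One Iteration

Constants in $O(\cdot)$ may now depend on all the fixed data, but not on $\varepsilon$ or on the configuration. Constants in $O_\lambda(\cdot)$ depend only on $\lambda$. All estimates are for $\varepsilon$ below a threshold that may depend on all the fixed data.

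An *$\varepsilon$-configuration with state $\xi$* is a mirror-symmetric configuration with the following properties. The constants $K_1,K_2$ are chosen below and depend only on $\lambda$.

1. The clock centers lie on the mirror. Each is displaced from rest by $(0,-\varepsilon,0)$, up to an error of at most $K_1\varepsilon^2$.
2. Wall $j$ is displaced by $\delta_j$, where $|\delta_j-\theta_j\varepsilon^{k_j}(q_j-w_j)|\le K_2\varepsilon^{k_j+1}$.
3. The light centers lie on the mirror, with $|c_\pm|\le(\varepsilon/\lambda)^2$. Their bisector is $y=\varepsilon^3\xi(x/\varepsilon^2)$, with $c_+$ on the side of larger $y$.
4. The alarm center is at rest.

The configuration is *quiet* if $p\cdot c_+\le0$ and $p\cdot c_-\le0$.

▶ **Lemma 5.** *For every sufficiently small rational $\lambda>0$ there is a number $B$, depending only on $\lambda$, with the following property. Fix admissible $f_L,f_R$ and a bounded set $\Xi$ of nonnegative states. For small $\varepsilon$, one iteration takes a quiet $\varepsilon$-configuration with state $\xi\in\Xi$ to an $\varepsilon'$-configuration with state $\xi'$, where*
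$$\varepsilon'=\lambda\varepsilon+O(\varepsilon^2),\qquad \xi'=F(\xi)+O(\varepsilon).$$
*No cluster is empty, and the new light centers satisfy $p\cdot c_-'\le0$. If $M(\xi)\ge B$, then $p\cdot c_+'\le0$. If $M(\xi)\le-B$, then $p\cdot c_+'\ge\varepsilon^3$.*

**Proof.** By (7), the alarm center keeps both prisms and does not move. The ballast does not change hands. We treat the other pieces in turn.

*The clock.* Let $\sigma_1,\sigma_2$ be the displacements of the clock centers. Their bisector crosses the clock cube at
$$y=-5+\tfrac12(\sigma_{1y}+\sigma_{2y})-\tfrac12x\,(\sigma_{1x}-\sigma_{2x})+O(\varepsilon^3).$$
Define $\varepsilon'$ to be the mass that $m_1$ takes from $m_2$, relative to the rest partition. Then $\varepsilon'=\lambda\varepsilon+O_\lambda(\varepsilon^2)$. This mass lies at $y=-5+O(\varepsilon)$. Its first moment in $x$ has absolute value at most $\lambda^3K_1\varepsilon^2/3+O(\varepsilon^3)$.

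Wall $j$ takes from $m_1$ the points of its tip where
$$\varphi_j<2\varepsilon(y+4)+O_\lambda(\varepsilon^2).$$
For small $\varepsilon$, the constant here does not depend on $K_2$. On this part, $y=y(q_j)+O_\lambda(\varepsilon)$. By (4), it has mass $\theta_j(\lambda\varepsilon)^{k_j}(1+O_\lambda(\varepsilon))$, and its centroid is $q_j+O_\lambda(\varepsilon)$.

Both clock centers thus have new displacement $(0,-\varepsilon',0)$, up to an error of at most $(\lambda^3K_1+C)\varepsilon^2$. For small $\varepsilon$, the constant $C$ depends on neither $K_1$ nor $K_2$. Choosing $K_1\ge C/(\lambda^2/2-\lambda^3)$ restores property 1.

*The walls.* Consider a point $o+V$ of the register gadget, so that $|V|=O(|x|)$. At rest, its squared distance to its owner beats that to every other center by at least $|x|$. The competing centers are displaced by $O(\varepsilon^2)$. So only points with $|V|=O(\varepsilon^2)$ change hands, and their mass is $O(\varepsilon^6)$.

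The new displacement of wall $j$ is therefore determined by its tip. It equals $\theta_j\varepsilon'^{\,k_j}(q_j-w_j)+O_\lambda(\varepsilon^{k_j+1})$, with a constant independent of $K_2$. A large $K_2$ restores property 2.

*The window.* Expanding squared distances shows that $o+V$ prefers a light center $c$ to wall $j$ exactly when
$$\nu+e_j\cdot V<e_j\cdot\delta_j+V\cdot(c-\delta_j)+\tfrac12\big(|\delta_j|^2-|c|^2\big).\tag{8}$$
For the three walls, these conditions read
$$\nu<\varepsilon^3+O(\varepsilon^4),\qquad -3\varepsilon^2-O(\varepsilon^3)<x<5\varepsilon^2+O(\varepsilon^3).\tag{9}$$
On the anchors we have $|V|\le2|x|$, so there the errors in (9) are $O_\lambda$. By symmetry, we may compute the new light centers from the upper window alone, using only the coordinates $(x,y)$. We measure these in units of $\varepsilon^2$, and mass in units of $\varepsilon^7/\lambda^2$.

*The anchors.* The constraint $\nu<|x|/2$ and the bisector of the light centers affect only anchor points with $|x|=O(\varepsilon^3)$. These have volume $O(\varepsilon^9)$. By (5) and (9), the anchor share of $c_\pm$ has mass $1+O(\varepsilon)$ and centroid
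$$A_\pm=(\tfrac14,\pm\tfrac14)+O_\lambda(\varepsilon).$$

We need a sharper comparison of the two shares. Let a bar denote reflection in $y=0$. The light centers are reflections of each other in their bisector, which has intercept $O(\varepsilon^3)$ and slope $O(\varepsilon)$. Hence $c_-=\bar c_++O(\varepsilon^3)$.

Replace $(V,c_+)$ by $(\bar V,c_-)$ in (8). The right side changes by $O(\varepsilon^5)$ for the top wall, whose face in the window has area $O(\varepsilon^4)$. It changes by $O(\varepsilon^4)$ for a side wall, whose face has area $O(\varepsilon^5)$. So the two shares are reflections of each other up to volume $O(\varepsilon^9)$, and
$$A_-=\bar A_++O(\varepsilon^2).\tag{10}$$

*The fans.* Inside the window, the fans have $y=O(\varepsilon^3)$, which is $O(\varepsilon)$ in our units. Put $s=x/\varepsilon^2$. By (6) and (9), the fan share of $c_\pm$ has $s$-marginal $\lambda^2\varepsilon\,\zeta_\pm(s)\,ds$, up to total mass $O(\varepsilon^2)$, where
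$$\zeta_\pm(s)=\big(f(s,\infty)\mp f(s,\xi(s))\big)\,\pi(s).$$
The new light centers are therefore $\varepsilon^2C_\pm$, with
$$C_\pm=A_\pm+\lambda^2\varepsilon\int\big(s-\tfrac14,\ \mp\tfrac14\big)\,\zeta_\pm(s)\,ds+O(\varepsilon^2).\tag{11}$$
In particular $|c'_\pm|\le(\varepsilon'/\lambda)^2$.

*The new state.* Write $F(\xi)=(F_1,F_2)$, and note that $\zeta_--\zeta_+=2f(s,\xi(s))\pi(s)$. Equations (10) and (11) give
$$C_+-C_-=\big(-\tfrac12\lambda^2\varepsilon F_2+O(\varepsilon^2),\ \tfrac12+O(\varepsilon)\big),\qquad |C_+|^2-|C_-|^2=\lambda^3\varepsilon F_1+O(\varepsilon^2).$$
In our units, the new bisector is $2(x,y)\cdot(C_+-C_-)=|C_+|^2-|C_-|^2$. Returning to the original units, it is
$$y=\lambda^3\varepsilon^3\,\big(F_1+O(\varepsilon)\big)+\lambda^2\varepsilon\,\big(F_2+O(\varepsilon)\big)\,x .$$
Since $\varepsilon'=\lambda\varepsilon(1+O(\varepsilon))$, this is $y=\varepsilon'^3\xi'(x/\varepsilon'^2)$ with $\xi'=F(\xi)+O(\varepsilon)$.

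*The alarm.* By (11), $p\cdot C_-=-\frac14+O(\varepsilon)<0$. Since $p$ is orthogonal to $(\frac14,\frac14)$, equation (11) also gives
$$p\cdot c_+'=\varepsilon^3\big(O_\lambda(1)-\tfrac12\lambda^2M(\xi)\big)+O(\varepsilon^4).$$
If $B_1$ bounds the $O_\lambda(1)$ term, then $B=2(B_1+2)/\lambda^2$ has the required properties. ◀

### Repeatedly Running the Map

We now prove Theorem 1. Choose a rational $\lambda\le1/16$ small enough for Lemmas 4 and 5. Take $B$ from Lemma 5, then take $f_L,f_R,\Xi,\gamma$ from Lemma 4, and build $\mu$.

For input $n$, let $\varepsilon_0=\gamma_12^{-n}$, where $\gamma_1$ is a small positive rational. Give the clock centers and walls exactly the displacements in properties 1 and 2, and put the alarm center at rest. Put $c_+=\varepsilon_0^2(1,\frac12,0)$, and let $c_-$ be its reflection in the plane $y=\varepsilon_0^3\,\xi^n(x/\varepsilon_0^2)$. This defines $\mathcal C_n$. It is a rational quiet $\varepsilon_0$-configuration with state $\xi^n$.

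For small $\gamma_1$, Lemma 5 gives $\varepsilon_{t+1}\le\varepsilon_t/8$, and its error in step $t$ is at most $\gamma2^{-n}8^{-t}$. By induction with Lemma 4, the configuration at each time $t\le\tau(n)$ is a quiet $\varepsilon_t$-configuration with state in $\Xi$.

If $n\notin H$, this holds forever. No cluster is ever empty, and the centers converge to $\mathcal C^*$. The cost is continuous, so its limit is $\operatorname{cost}(\mathcal C^*)$. Every point of the two prisms is at distance at least $1/2$ from $\mathcal C^*$, so
$$\operatorname{cost}(\mathcal C^*)\ge1/(2\eta^2)>520\,\alpha .$$

Now let $n\in H$. At time $\tau(n)+1$ we have an $\varepsilon$-configuration with bounded state, in which $p\cdot c_+\ge\varepsilon^3$ and $p\cdot c_-\le0$. The analysis of the clock, walls, window and anchors still applies to the next iteration. In particular, each light center receives a positive mass of order $\varepsilon^7$ from the windows.

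By (7), $c_+$ also receives all points of the near prism with $t_1+t_2\le\varepsilon^3/2$, and only points with $t_1+t_2=O(\varepsilon^2)$. This sliver has mass $\Omega(\varepsilon^6)$. So $c_+$ moves to $p+O(\varepsilon)$, while every other center remains within $O(\varepsilon)$ of rest.

In the following assignment, $c_+$ receives the entire near prism, and the alarm center receives exactly the far prism. Centroids are optimal for a given partition. So the resulting cost is at most the cost of this partition with the alarm center at $3p$ and the other centers unmoved.

Every point of the prisms is then within $2\eta$ of its center, so the prisms contribute at most $8$. The remaining data have mass 8 and lie within distance 8 of their centers, so they contribute at most $512$. The cost is thus at most $520<\operatorname{cost}(\mathcal C^*)/\alpha$. This proves the theorem in $\mathbb R^3$.

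For the uniform version, take the density $\mu$ built for $2\alpha$ and a small rational $\vartheta>0$. Let $\Omega\subset\mathbb R^4$ be the closure of $\{(X,t):|t|<\vartheta\mu(X)\}$, with $\mu$ taken constant on the open cells of its arrangement and zero elsewhere. This is a finite union of rational polytopes.

Under the uniform measure on $\Omega$, centers with $t=0$ keep $t=0$ and move exactly as they do under $\mu$. Their cost is proportional to
$$\operatorname{cost}(\mathcal C)+\frac{\vartheta^2}3\int\mu^3 .$$
Once the second term is below $\operatorname{cost}(\mathcal C^*)/(2\alpha)$, the two cases are still separated by a factor of $\alpha$. ◀

## 5 Conclusions

On polyhedral densities, the exact k-means method can solve the halting problem with a constant number of centers in three dimensions. We mention three questions that the construction leaves open.

1. Is the limiting cost computable from the initial centers when the support is convex? Our simulation lives in two clusters whose masses tend to zero, which cannot happen in the setting of [5, 11].
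2. How small can the parameters be? We do not know whether the result holds in the plane, for uniform distributions in $\mathbb R^3$, or for two centers.
3. Is the limiting cost computable for almost every initialization? Our proof uses exact symmetry and says nothing about perturbed instances. A positive answer would be a continuous counterpart of the smoothed analysis in [1].

## A Reduction Tables

| Integrand (against $\pi(s)\,ds$) | Over $(-3,0)$ | Over $(0,5)$ |
|---|---|---|
| $s$ | $-3/4$ | $5/4$ |
| $s-\frac12$ | $-1$ | $1$ |
| $s(s-\frac12)$ | $15/8$ | $85/24$ |
| $4s-1$ | $-7/2$ | $9/2$ |
| $s(4s-1)$ | $27/4$ | $185/12$ |

**Table 1** Moments of $\pi$

| Location | Nearest rest centers | Squared distance | Next smallest |
|---|---|---|---|
| Apex $o$ | $c_\pm,w_L,w_R,w_T$ | $1$ | $3$ |
| Clock cube center | $m_1,m_2$ | $1$ | $25$ |
| $q_L$ | $w_L,m_1$ | $29/4$ | $45/4$ |
| $q_R$ | $w_R,m_1$ | $29/4$ | $45/4$ |
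| $q_T$ | $w_T,m_1$ | $10$ | $14$ |
| $p$ | $c_\pm$, alarm | $1/2$ | $3/2$ |
| $3p$ | alarm | $1/2$ | $7/2$ |

**Table 2** Competing Centers at Each Gadget
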